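# Sharp Limits of the Logarithmic Meta-Objective for Tuning the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The step size of gradient descent can be learned by differentiating the loss after $t$ unrolled steps. For quadratic losses, Wang, Yuan, Wu and Ge showed that taking the logarithm of the final loss keeps this meta-gradient bounded and makes meta-gradient descent converge. We determine how much of this guarantee survives for $\alpha$-strongly convex, $L$-smooth losses on $\mathbb R^d$, with random initialization and step size $\eta<1/L$.

The meta-gradient grows at most like $\big(\frac{1-\eta\alpha}{1-\eta L}\big)^{dt/(d+1)+o(t)}$. For each $d\ge2$, a single loss attains this rate along a subsequence of unroll lengths, at every such step size and almost every initialization. Bounding the higher derivatives of the loss stops the growth in $t$, but the worst-case meta-gradient is then $\exp(\Theta(\kappa\log\kappa))$, where $\kappa=L/\alpha$. It can also have the wrong sign with overwhelming probability, which no increasing transformation of the loss can repair.

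## 1 Introduction

A step size can be learned like any other parameter: run the optimizer for $t$ steps, differentiate the final loss with respect to the step size, and descend along this meta-gradient (Maclaurin et al., 2015). The final loss is often exponentially small or large in $t$, and so is its derivative. A common remedy is to take the logarithm of the loss (Wichrowska et al., 2017; Metz et al., 2021).

Wang et al. (2021, Theorem 4) justified this remedy for a quadratic loss $f$. They proved that the derivative of $\frac1t\log f(w_t)$ is bounded by a polynomial in the problem parameters, independently of $t$. They also proved that its sign always leads toward the best step size, and that meta-gradient descent finds that step size.

In this paper we ask whether these conclusions extend to smooth, strongly convex losses with step sizes below $1/L$. Gradient descent is then a strict contraction, so the usual cause of exploding derivatives is absent. However, the logarithm measures perturbations relative to the distance from the minimizer, and a contraction can expand them in this relative sense. We find exactly how strong the effect can be.

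### 1.1 Our Results

Our first result gives the exact worst-case growth rate of the meta-gradient.

**Theorem 1** (Informal version of Theorems 3 and 4). *For every $\alpha$-strongly convex, $L$-smooth loss on $\mathbb R^d$, every $\eta\in(0,1/L)$ and almost every initialization, the exponential growth rate of the logarithmic meta-gradient is at most*
$$\frac d{d+1}\log\frac{1-\eta\alpha}{1-\eta L}.$$
*For each $d\ge2$, one loss attains equality at every $\eta\in(0,1/L)$ and almost every initialization.*

Explosion therefore occurs at every condition number above $1$ and at arbitrarily small step sizes. Standard sensitivity estimates give the upper bound without the factor $d/(d+1)$. That factor comes from the way gradient descent changes volume.

The extremal loss is infinitely differentiable except at its minimizer. One might hope that uniform bounds on higher derivatives restore a polynomial guarantee. Our second result shows that they do not.

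**Theorem 2** (Informal version of Theorems 5 and 6). *Consider losses on $\mathbb R^2$ with condition number $\kappa$, bounded derivatives of orders $2,\dots,k$ for a fixed $k\ge3$, and a minimizer at distance $\mathrm{poly}(\kappa)$. Under random initialization, the worst-case logarithmic meta-gradient has size $\exp(\Theta(\kappa\log\kappa))$. In the example attaining this size, larger step sizes are exponentially better, yet with overwhelming probability the meta-gradient recommends a smaller one.*

Both results concern the exact derivative. They are separate from the floating-point problems of back-propagation that Wang et al. describe.

### 1.2 Related Work

**Meta-gradient explosion.** The closest work is Wang et al. (2021), whose meta-objective we study. Metz et al. (2019, 2021) observed exploding meta-gradients and traced them to unstable or chaotic inner dynamics. In our examples every inner Jacobian has norm below one. Suh et al. (2022) use the term *empirical bias* for an unbiased gradient estimator whose mean is decided by rare events, and exhibit it in stiff contact models. Theorem 5 shows an exponentially strong form of it on a convex loss with bounded higher derivatives.

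**Differentiating through contractions.** Derivatives of contractive iterations converge (Gilbert, 1992), with rates for gradient descent given by Ablin et al. (2020). Scieur et al. (2022) and Mehmood et al. (2026) study their transient growth. These works control absolute errors, and in our setting their type of estimate gives the rate $\log\frac{1-\eta\alpha}{1-\eta L}$. We know of no earlier improvement of this rate, and of no earlier exponential lower bound for the logarithmic meta-gradient under strong convexity and random initialization.

**Data-driven step size selection.** Gupta and Roughgarden (2017) bounded the number of tasks needed to choose a step size. Sharma (2026) proved that tuning it is NP-hard for possibly discontinuous piecewise quadratic objectives, using an expanding gradient descent map. Neither result concerns the meta-gradient.

**Techniques.** We borrow three classical ideas from dynamical systems: phase locking of circle maps (Arnold, 1961), prescribing derivatives along an orbit by local modifications (Franks, 1971), and linearizing coordinates at a fixed point (Koenigs, 1884). We also use the standard logarithmic cutoff. All the versions we need are proved in the appendix.

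## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(w,r)$ for an open ball, and $e_1,\dots,e_d$ for the standard basis. The coordinates of $u$ are $u^{(1)},\dots,u^{(d)}$, and $u^\perp=(u^{(2)},\dots,u^{(d)})$. A dot denotes a derivative with respect to the step size $\eta$.

### 2.2 The Tuning Problem

Let $0<\alpha<L$ and $\kappa=L/\alpha$. The class $\mathcal F_d(\alpha,L)$ consists of the $\alpha$-strongly convex functions on $\mathbb R^d$ that have $L$-Lipschitz gradient, have minimum value $0$, and are $C^2$ away from their minimizer $w^*$. The quadratics of Wang et al. also have minimum value $0$.

We draw $w_0\sim\mathcal N(0,I_d)$ and set
$$T(w)=w-\eta\nabla f(w),\qquad w_{s+1}=T(w_s),\qquad \hat F_t(\eta)=\tfrac1t\log f(w_t).$$
For $\eta\in(0,1/L)$, define
$$a=1-\eta\alpha,\qquad b=1-\eta L,\qquad R=a/b,\qquad E_d(\eta)=\tfrac d{d+1}\log R.$$

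The map $T$ is the gradient of a $b$-strongly convex, $a$-smooth function. It is therefore a bijection that fixes $w^*$ and satisfies
$$b\|v-w\|\le\|T(v)-T(w)\|\le a\|v-w\|.\tag{1}$$
In particular, $w_s$ has a density bounded by $b^{-ds}$, and almost surely no iterate equals $w^*$.

Let $J_{s,t}$ be the Jacobian of $T^{t-s}$ at $w_s$. The chain rule gives
$$\dot w_t=-\sum_{s=1}^tJ_{s,t}\nabla f(w_{s-1}),\qquad\text{so}\qquad\|\dot w_t\|\le tLa^{t-1}\|w_0-w^*\|.\tag{2}$$
Since $\|\nabla f(w)\|\le L\|w-w^*\|$ and $f(w)\ge\frac\alpha2\|w-w^*\|^2$, we also have
$$|\hat F_t'(\eta)|\le\frac{2\kappa}{t}\,\frac{\|\dot w_t\|}{\|w_t-w^*\|}.\tag{3}$$
Together, (1)–(3) give the standard estimate $|\hat F_t'(\eta)|\le2\kappa LR^t/a$.

## 3 The Exact Rate of Meta-Gradient Explosion

We first show that random initialization improves the exponent in the standard estimate.

**Theorem 3.** *For every $f\in\mathcal F_d(\alpha,L)$, $\eta\in(0,1/L)$ and $t\ge1$,*
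$$\mathbb E\,|\hat F_t'(\eta)|^{d+1}\le C_d(1+\|w^*\|)^d\Big(\frac{2\kappa L}b\Big)^{d+1}(1+t\log R)\,R^{dt},$$
*where $C_d$ depends only on $d$. Consequently, $\limsup_{t}\frac1t\log|\hat F_t'(\eta)|\le E_d(\eta)$ almost surely.*

The next theorem shows that this exponent is optimal.

**Theorem 4.** *Let $d\ge2$ and $0<\alpha<L$.*

*(i) For every $\eta_0\in(0,1/L)$ and $\gamma>0$, there is a neighborhood $W$ of $\eta_0$ with the following property. For every $\delta>0$ and all sufficiently large $t$, some $C^\infty$ function in $\mathcal F_d(\alpha,L)$ satisfies*
$$\Pr\big[\,|\hat F_t'(\eta)|\ge e^{(E_d(\eta)-\gamma)t}\,\big]\ge1-\delta\qquad\text{for every }\eta\in W.\tag{4}$$

*(ii) There is one $f\in\mathcal F_d(\alpha,L)$, which is $C^\infty$ away from its minimizer, such that for every $\eta\in(0,1/L)$,*
$$\limsup_{t\to\infty}\frac1t\log|\hat F_t'(\eta)|=E_d(\eta)\qquad\text{almost surely.}$$

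At the textbook step sizes $1/L$ and $2/(L+\alpha)$, no exponent works for the whole class.

**Corollary 1.** *Let $d\ge2$ and $1/L\le\eta<1/\alpha$. For every $E>0$, some $f\in\mathcal F_d(\alpha,L)$ has $\limsup_t\frac1t\log|\hat F_t'(\eta)|\ge E$ almost surely.*

This follows by applying Theorem 4(ii) to $\mathcal F_d(\alpha,L')\subset\mathcal F_d(\alpha,L)$ with $L'$ slightly below $1/\eta$.

The assumption $d\ge2$ in Theorem 4(ii) is necessary. In one dimension, $w_t-w^*$ keeps its sign and its magnitude decreases with $\eta$, so $\hat F_t$ is monotone. By (1), the integral of $|\hat F_t'|$ over a compact subinterval of $(0,1/L)$ is then bounded in $t$. Hence $\sum_tt^{-2}|\hat F_t'(\eta)|<\infty$ for almost every $\eta$.

### 3.1 Proof Sketch of Theorems 3 and 4

Measure lengths relative to the current distance from the minimizer. One step multiplies a relative length by a factor between $R^{-1}$ and $R$, so it shrinks relative volume by at most $R^d$. Stretching one direction at the full rate $R$ forces relative volume to grow at rate at least $R$. Since $T$ is injective, the relative volume around a typical trajectory cannot grow far beyond its initial value.

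Thus $n$ steps of compression allow at most $dn$ steps of full-rate stretching. This explains the ratio $d/(d+1)$.

The lower bound follows the same schedule. Phase locking first brings most initializations close to one reference orbit or its mirror image. We then prescribe the loss separately near each point of this orbit, in four stages:

1. Compress all $d$ directions for $n$ steps. The iterate now lies exponentially close to a curve parametrized by $\eta$.
2. Steer this curve exactly onto a curve of repelling fixed points of the rescaled dynamics. This uses $d\ge2$.
3. Stretch each of the $d$ directions in turn for $n$ steps. Before each block, a tiny ripple passes the derivative to the next direction while hardly moving the iterate.
4. Pass the derivative to the radial direction, where the loss detects it.

Repeating the construction at ever smaller scales gives a single loss for all step sizes. The full proofs are in Appendix A.

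## 4 Losses with Bounded Higher Derivatives

We now bound the higher derivatives of the loss. Both the size and the sign of the meta-gradient can still be wrong, throughout any given compact range of step sizes in $(0,1/L)$.

**Theorem 5.** *Fix an integer $k\ge3$ and an interval $I=[\eta_-,\eta_+]\subset(0,1)$. There are $c,C>0$ such that the following holds for all sufficiently large $\kappa$ and $t=\lceil(2/\eta_-)\kappa\log\kappa\rceil$. Some $C^\infty$ function $f\in\mathcal F_2(1/\kappa,1)$ has $\|w^*\|\le\kappa^2$, has all partial derivatives of orders $2,\dots,k$ bounded by $C$, and satisfies:*

*(a) With probability at least $1-e^{-ct}$, simultaneously for all $\eta\le\eta'$ in $I$,*
$$\hat F_t(\eta')\le\hat F_t(\eta)-\tfrac12(\eta'-\eta)+C/t.$$

*(b) For every $\eta\in I$, with probability at least $1-e^{-ct}$, we have $\hat F_t'(\eta)\ge e^{ct}$.*

The meta-objective thus decreases on every scale well above $1/t$, while its derivative is typically huge and positive.

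**Corollary 2.** *Take the loss of Theorem 5 and any fixed starting step size in $I$, and project all meta-updates onto $I$.*

*(a) Run meta-gradient descent on $\hat F_t$ with one draw of $w_0$ and meta step size $1/\sqrt i$ at iteration $i$. With probability at least $1-3e^{-ct}$, it moves to $\eta_-$ in one step and stays there forever, and its final loss is at least $e^{(\eta_+-\eta_-)t/2-C}$ times the final loss at $\eta_+$.*

*(b) Use the meta-objective $\varphi(f(w_t))$ for any differentiable nondecreasing $\varphi$, a fresh $w_0$ at each iteration, and arbitrary adaptive nonnegative meta step sizes. With probability at least $1-e^{-ct/2}$, the step size never increases during the first $e^{ct/2}$ iterations.*

For (a), apply Theorem 5(b) at the starting point and at $\eta_-$, and then apply Theorem 5(a). For (b), note that $\varphi$ cannot reverse the sign of the derivative, and take a union bound over the iterations. Part (b) includes clipped, normalized and sign-based updates.

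The size of the meta-gradient in Theorem 5 is optimal up to the constant in the exponent.

**Theorem 6.** *Let $f\in\mathcal F_d(\alpha,L)$ have an $M$-Lipschitz Hessian, and let $\eta\in(0,1/L)$ and $\delta\in(0,1)$. Set*
$$D=\|w^*\|+\sqrt{2d/\delta},\qquad r=\min\Big\{\frac12,\frac{\alpha b}{4M}\Big\},\qquad N=\Big\lceil\frac{\log(D/r)}{\eta\alpha}\Big\rceil.$$
*With probability at least $1-\delta$,*
$$\sup_{t\ge1}|\hat F_t'(\eta)|\le\frac{64\kappa LD}{\delta}\,b^{-(d+1)N-1}.$$

For fixed $d$, $L=1$, $\eta\in I$ and $M,\|w^*\|,1/\delta\le\mathrm{poly}(\kappa)$, this bound is $\exp(O(\kappa\log\kappa))$. It also shows that the loss in Theorem 4(ii) cannot have a Lipschitz Hessian.

### 4.1 Proof Sketch of Theorems 5 and 6

For Theorem 5, we add a Huber-type loss in $x$ to a quadratic in $y$. While $x$ crosses the flat part of the Huber loss, $y$ becomes exponentially small. An exponentially small sawtooth perturbation then overwrites $y$. Near the minimizer $x$ converges faster than $y$, so the overwritten value determines the final loss. The sawtooth changes that loss by only a constant factor, but its slope determines the meta-gradient.

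For Theorem 6, the iterates enter a ball of radius $r$ around $w^*$ within $N$ steps. In that ball we construct a coordinate that decays exactly at the slowest linearized rate. A density bound shows that this coordinate is unlikely to be too small on entry. The full proofs are in Appendix B.

## 5 Conclusions

The logarithm controls the meta-gradient for quadratic losses, but strong convexity, smoothness and contraction do not suffice to extend that guarantee. Under random initialization, the exact worst-case growth rate is $\frac d{d+1}\log\frac{1-\eta\alpha}{1-\eta L}$. With bounded higher derivatives, the worst-case size is $\exp(\Theta(\kappa\log\kappa))$.

In the second example, finite differences with spacing well above $1/t$ have the correct sign. This supports the use of smoothed estimators such as those of Metz et al. (2019). Our losses are constructed for the purpose, and it remains open which commonly used losses admit polynomial bounds. The largest possible $\liminf$ in Theorem 4(ii) is also open.

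## A Proofs for Section 3: the exact rate of explosion

### A.1 Upper bound

**Proof of Theorem 3.** Translate the minimizer to the origin. Then $w_0$ has a Gaussian density $p$ whose mean has norm $D$, the original value of $\|w^*\|$. Define
$$X_s=\frac{\|J_{s,t}\|\,\|w_s\|}{\|w_t\|},\qquad V=\frac{\|w_0\|^d\det J_{0,t}}{\|w_t\|^d}.$$
By (1)–(3), we have $|\hat F_t'|\le\frac{2\kappa L}b\max_{s\le t}X_s$ and $X_s\le R^{t-s}$.

All singular values of $J_{s,t}$ lie in $[b^{t-s},a^{t-s}]$. Hence
$$\det J_{0,t}=\det J_{s,t}\det J_{0,s}\ge\|J_{s,t}\|\,b^{(d-1)(t-s)+ds},$$
and therefore
$$X_s^d\le a^{(d-1)(t-s)}\|J_{s,t}\|\,\frac{a^{ds}\|w_0\|^d}{\|w_t\|^d}\le R^{(d-1)(t-s)+ds}\,V.$$
Multiplying by $X_s\le R^{t-s}$ gives $X_s^{d+1}\le R^{dt}V$ for every $s$.

It remains to bound $\mathbb EV$. Let $A_j=\{e^j\le\|w\|<e^{j+1}\}$. The map $T^t$ sends $A_j$ injectively into $\{b^te^j\le\|w\|<a^te^{j+1}\}$. A change of variables gives
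$$\int_{A_j}\frac{\det J_{0,t}}{\|w_t\|^d}\,dw_0=\int_{T^t(A_j)}\frac{dw}{\|w\|^d}\le|S^{d-1}|\,(1+t\log R).$$
Thus
$$\mathbb EV\le|S^{d-1}|\,(1+t\log R)\sum_{j\in\mathbb Z}\sup_{w\in A_j}\|w\|^dp(w).$$
The shells with $e^j\le2(1+D)$ contribute $O_d((1+D)^d)$ to the sum, because $p\le1$. On the other shells $p\le\exp(-e^{2j}/8)$, so they contribute $O_d(1)$. This proves the moment bound. The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### A.2 Reducing the lower bound to one scale

A function with Lipschitz gradient has *margin $\mu$* if its Hessian eigenvalues lie in $[\alpha+\mu,L-\mu]$ almost everywhere. It is *admissible* if it is $C^\infty$, has a positive margin, and has value and gradient zero at the origin.

**Lemma 1.** *Let $d\ge2$, $\eta_0\in(0,1/L)$ and $\gamma>0$. There is a window $W=[\eta_0-h_0,\eta_0+h_0]\subset(0,1/L)$, with $h_0>0$, that has the following property. For every admissible $f_{\rm old}$, all $r,\delta>0$ and all sufficiently large $t$, some admissible $f$ equals $f_{\rm old}$ outside $B(0,r)$ and satisfies (4).*

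The window does not depend on $f_{\rm old}$, $r$ or $\delta$. This is what allows one loss to serve all step sizes.

**Proof of Theorem 4.** Part (i) is Lemma 1 applied to $f_0=\frac{\alpha+L}4\|w\|^2$.

For (ii), take each integer $m>2L$ and cover $[1/m,1/L-1/m]$ by finitely many windows from Lemma 1 with $\gamma=1/m$. List all resulting pairs as $(W_j,\gamma_j)_{j\ge1}$. Then $\gamma_j\to0$, and every $\eta\in(0,1/L)$ lies in infinitely many $W_j$.

Set $r_1=1$. Obtain $f_j$ from $f_{j-1}$ by Lemma 1, with window $W_j$, radius $r_j$, $\delta=2^{-j}$ and some $t_j\ge j$. Then choose $0<r_{j+1}\le r_j/2$ so that
$$\Pr\big[b^{t_j}\|w_0\|\le r_{j+1}\big]\le2^{-j}\qquad\text{for all }\eta\in W_j.$$

The pointwise limit $f$ equals $f_j$ outside $B(0,r_{j+1})$, so it is $C^\infty$ away from the origin. Strong convexity and $L$-smoothness pass to pointwise limits, so $f\in\mathcal F_d(\alpha,L)$.

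Fix $\eta$ and take $j$ with $\eta\in W_j$. By (1), with probability at least $1-2^{-j}$ the iterates up to time $t_j$ stay outside the closure of $B(0,r_{j+1})$. In that case $f$ and $f_j$ have the same meta-gradient. Thus $|\hat F'_{t_j}(\eta)|\ge e^{(E_d(\eta)-\gamma_j)t_j}$ with probability at least $1-2^{1-j}$. The Borel–Cantelli lemma gives the lower bound on the $\limsup$, and Theorem 3 gives equality. ∎

### A.3 Proof of Lemma 1

We use three technical lemmas, whose proofs are in Section A.4. The first allows local changes to the loss.

**Lemma 2** (Gluing). *For every $\mu>0$, there are $\vartheta\in(0,1)$ and a smooth radial $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,\vartheta)$ and compactly supported in $B(0,1)$, such that the following holds. If $f$ and $g$ have margin $2\mu$ and the same value and gradient at $\bar w$, then for every $r>0$ the function*
$$f(w)+\chi\big((w-\bar w)/r\big)\big(g(w)-f(w)\big)$$
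*has margin $\mu$.*

We call this *gluing $g$ into $f$ at $\bar w$ with radius $r$*.

**Parameters.** For a small $\mu>0$, put
$$\lambda_-=\alpha+3\mu<\lambda_+=L-4\mu,\qquad\Lambda=L-3\mu,\qquad\rho_\pm=1-\eta_0\lambda_\pm,\qquad Q=\rho_-/\rho_+.$$
Write $h=\eta-\eta_0$ and $q=(1-\eta\lambda_-)/\rho_+$. Choose $\mu$ small, then $\theta<1$ close to $1$, and then $h_0$ small, so that for all $\eta\in W$,
$$0<1-\eta\Lambda\le\theta^2\rho_+,\qquad1<\theta Q\le q\le Q/\theta,\qquad\tfrac d{d+1}\log(\theta Q)\ge E_d(\eta)-\tfrac\gamma2.\tag{5}$$
We will decrease $h_0$ finitely many times, in ways that depend only on $d,\alpha,L,\eta_0,\gamma$. The letter $C$ denotes constants that depend only on these quantities and do not grow when $h_0$ is decreased.

**The background loss.** For a smooth $\ell:\mathbb R\to\mathbb R$, define
$$G_\ell(w)=\int_0^{|w^{(1)}|}x\,\ell(\log x)\,dx+\frac\Lambda2\|w^\perp\|^2.$$
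Its curvature in the first coordinate is $\ell+\ell'$. It has margin $2\mu$ whenever $\lambda_--\mu/2\le\ell\le\lambda_+$ and $|\ell'|\le\mu/2$.

Let $P=\log(1/\rho_-)$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For integers $K\ge1$ and $n\ge1/P$, set
$$\bar\ell(z)=\lambda_-+\nu\sin(2\pi z/P),$$
$$\ell(z)=\lambda_-+\nu\sin(2\pi z/P)\,\beta(z+KP+2)+(\lambda_+-\lambda_-)\,\beta\big(-\nu(z+(K+n)P)\big).$$
The two nonconstant terms of $\ell$ have disjoint supports. Fix $\nu>0$ small, independently of $K$ and $n$, so that both $G_{\bar\ell}$ and $G_\ell$ have margin $2\mu$. We have $\ell=\bar\ell$ on $[-KP,\infty)$. Also $G_\ell$ is $C^\infty$, because $\ell$ is constant near $-\infty$.

The reference orbit is the gradient descent orbit $x_ke_1$ of $G_\ell$ at step size $\eta_0$:
$$x_0=1,\qquad\lambda_k=\ell(\log x_k),\qquad\rho_k=1-\eta_0\lambda_k,\qquad x_{k+1}=\rho_kx_k.$$
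For $k\le K+n$, we have $x_k=\rho_-^k$ and $\lambda_k=\lambda_-$. The sequence $(\lambda_{K+n+j})_{j\ge0}$ does not depend on $K$ or $n$. It lies in $[\lambda_-,\lambda_+]$ and eventually equals $\lambda_+$.

**Prescribing the loss along the orbit.** Fix $r_*\in(0,1/2)$ with $\frac{1+r_*}{1-r_*}<\rho_-^{-1/2}$. The balls $B(\pm x_ke_1,r_*x_k)$ are then disjoint. Put $r_0=\vartheta r_*$, with $\vartheta$ from Lemma 2.

For $K\le k\le K+t$, we will choose admissible functions $g_k$ with margin $2\mu$. Glue
$$G_\ell(x_ke_1)+\lambda_kx_k(w^{(1)}-x_k)+x_k^2\,g_k(w/x_k-e_1)$$
into $G_\ell$ at $x_ke_1$ with radius $r_*x_k$, and glue its reflection under $w\mapsto-w$ at $-x_ke_1$. The result $G$ is even, admissible and has margin $\mu$.

Finally, glue $G$ into $f_{\rm old}$ at the origin with radius $r$, using a cutoff that depends only on $\mu$ and the margin of $f_{\rm old}$. This defines the admissible function $f$. It equals $G$ on a ball $B(0,r')$, where $r'$ does not depend on $K$, $n$, $t$ or the $g_k$.

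Suppose $2x_K<r'$. If an iterate equals $\pm x_k(e_1+u_k)$ with $\|u_k\|<r_0$, then the next iterate equals $\pm x_{k+1}(e_1+u_{k+1})$, where
$$u_{k+1}=\frac{u_k-\eta\nabla g_k(u_k)-h\lambda_ke_1}{\rho_k}.\tag{6}$$
Differentiating in $\eta$ gives
$$\dot u_{k+1}=\frac{(I-\eta\nabla^2g_k(u_k))\,\dot u_k}{\rho_k}-\frac{\nabla g_k(u_k)+\lambda_ke_1}{\rho_k}.\tag{7}$$
The last term of (7) is bounded by $C$.

**Capturing the initialization.** Define $\bar f$ like $f$, with $G_{\bar\ell}$ in place of $G$. Then $\bar f$ does not depend on $K$, $n$, $t$ or the $g_k$, and $f=\bar f$ on $\{|w^{(1)}|>(1+r_*)\rho_-^K\}$. Let
$$U=\{u:|u^{(1)}|<r_0/2,\ \|u^\perp\|<r_0/2\}\subset B(0,r_0).$$
For gradient descent on $\bar f$, let $\mathcal E_K$ be the event that $\|w_0\|<K$ and that, for some $s\le2K$ and some sign,
$$\pm w_s\in\rho_-^K(e_1+U)\qquad\text{and}\qquad|w^{(1)}_{s'}|>(1+r_*)\rho_-^K\ \text{ for all }s'<s.$$

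**Lemma 3** (Capture). *If $h_0$ is small enough, independently of $f_{\rm old},r,\delta$, then there is $K$ with $2\rho_-^K<r'$ such that $\Pr[\mathcal E_K]\ge1-\delta/2$ for every $\eta\in W$.*

Fix this $K$ and assume $\mathcal E_K$. The trajectories of $f$ and $\bar f$ agree up to time $s$, which gives $u_K\in U$. By (2), $\|\dot u_K\|\le2K^2L/x_K$. Since $G$ is even, we may assume that the sign is positive.

Below, asymptotic notation refers to $n\to\infty$. It is uniform over $\eta\in W$ and the initializations considered, and it may depend on $K$. Set $\epsilon=(\theta^2/Q)^n$. By (5),
$$nq^n\epsilon\le n\theta^n\to0.\tag{8}$$

We say that the iterate *tracks* a smooth curve $\Gamma$ if $u=\Gamma(h)+O(\epsilon)$ and $\dot u=\Gamma'(h)+o(1)$. If $g_k$ and $\lambda_k$ do not depend on $n$, then (6) is a fixed smooth map of $(u,h)$. In that case, if the iterate tracks a curve, the next iterate tracks its image.

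**Stage 1: compression.** For $n$ steps, take $g_k=\frac\Lambda2\|u\|^2$. Then (6) is affine, with factor and fixed point
$$\sigma=\frac{1-\eta\Lambda}{\rho_-}\le\frac{\theta^2}Q,\qquad\Gamma_0(h)=-\frac{h\lambda_-}{\rho_-(1-\sigma)}\,e_1.$$
For small $h_0$, the fixed point lies in the convex set $U$, so $u_{K+j}=\Gamma_0+\sigma^j(u_K-\Gamma_0)$ stays in $U$. This formula and its derivative show that $u_{K+n}$ tracks $\Gamma_0$.

**Stage 2: steering.** Keep the same $g_k$ for the constant number of steps until $\lambda_k$ settles at $\lambda_+$. The iterate then tracks a fixed smooth curve $\Gamma$ with $\Gamma(0)=0$. Define
$$c(h)=\frac{h\lambda_+}{\rho_+(q-1)}.$$
This is the fixed point of $x\mapsto qx-h\lambda_+/\rho_+$, and $c'(0)>0$.

**Lemma 4** (Steering). *Let $d\ge2$, and let $\Gamma$ be a smooth curve with $\Gamma(0)=0$. There is a finite sequence of admissible functions with margin $2\mu$ such that the corresponding steps (6), with $\lambda_k=\lambda_+$, send $\Gamma(h)$ exactly to $c(h)e_1$ for all sufficiently small $|h|$.*

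Use these functions next. Decrease $h_0$ so that the lemma applies and $c'(h)\ge c'(0)/2$ throughout $W$. The iterate now tracks $c(h)e_1$. All intermediate curves vanish at $h=0$, so throughout this stage
$$\|u\|\le Ch_0+o(1).\tag{9}$$
We will verify (9) in the later stages too. For small $h_0$ and large $n$, it gives $\|u\|<r_0$, which justifies each successive use of (6) and (7).

**Stage 3: stretching.** Let $v=(1,\dots,1)/\sqrt d$. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and by letting $\Psi''$ be the $\pm1$ square wave of period $2$, mollified at a width $\tau$ to be chosen last. Then $|\Psi'|\le1$ and $|\Psi''|\le1$.

Run $d$ blocks of $n$ steps. In block $i$, take
$$g_k(u)=\frac{\lambda_-}2\big(u^{(i)}\big)^2+\frac\Lambda2\sum_{j\ne i}\big(u^{(j)}\big)^2.$$
At the first step of each block, add the ripple $\mu\epsilon^2\Psi(\langle v,u\rangle/\epsilon)$. All these functions have margin $2\mu$. Without the ripple, the linear part of (6) is a diagonal matrix $A_i$. Its $i$-th entry is $q$, and its other diagonal entries lie in $(0,\theta^2]$.

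Consider the points of the $2d$ rippled balls at which $|\Psi''|\ne1$. For fixed $n$, their Lebesgue measure tends to zero with $\tau$. Every iterate up to time $t$ has density at most $b^{-dt}$, whatever $\tau$ is. We can therefore choose $\tau$ so that, for each $\eta\in W$, these iterates avoid all such points with probability at least $1-\delta/2$. Assume this event as well. Along the trajectory, each ripple then has gradient $O(\epsilon)$ and Hessian $\pm\mu vv^\top$.

*Positions.* In block $1$, the difference $u^{(1)}-c(h)$ is $O(\epsilon)$ after the first step and is then multiplied by $q$ at each step. By (8), it stays $o(1)$. In later blocks, $u^{(1)}$ is contracted by a factor at most $\theta^2$ and shifted by at most $Ch_0+O(\epsilon)$ per step. Each coordinate $j\ge2$ is $O(\epsilon)$ until block $j$, and by (8) it is $o(1)$ from then on. This proves (9).

*Derivatives.* We claim that at the end of block $i$,
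$$\dot u=m_i\,(e_i+o(1)),\qquad|m_i|=\Theta(q^{in}).\tag{10}$$

For $i=1$, put $y=u-c(h)e_1$. A step without a ripple maps $y$ to $A_1y$. Initially $y=O(\epsilon)$ and $\dot y=o(1)$. After the rippled step,
$$y=O(\epsilon),\qquad\dot y=\mp\frac{\eta\mu\,c'(h)}{\rho_+\sqrt d}\,v+o(1).$$
The remaining steps multiply $\dot y$ by $A_1^{n-1}$ and add $O(nq^n\epsilon)=o(1)$. Since $c'(h)$ is bounded away from zero, (10) follows.

For $i\ge2$, apply (7) to (10) at the end of block $i-1$, and note that $|m_{i-1}|\to\infty$. After the rippled step,
$$\|\dot u\|=O(|m_{i-1}|),\qquad\dot u^{(i)}=m_{i-1}\Big(\mp\frac{\eta\mu}{d\rho_+}+o(1)\Big).$$
The remaining steps multiply $\dot u$ by $A_i^{n-1}$. The bounded terms in (7) contribute $O(q^n)=o(q^n|m_{i-1}|)$ in total. This proves (10) for block $i$.

**Stage 4: reading out the derivative.** Take one step with $g_k=\frac\Lambda2\|u\|^2-\mu u^{(1)}u^{(d)}$, and use $g_k=\frac\Lambda2\|u\|^2$ afterwards. The later steps contract, so (9) persists. By (7) and (10), after the first step and any bounded number of further steps,
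$$\dot u=m\big(\eta\mu e_1+(1-\eta\Lambda)e_d+o(1)\big),\qquad|m|=\Theta(q^{dn}).$$
At the corresponding point $w=x_k(e_1+u)$, we have
$$\nabla f(w)=x_k(\lambda_+e_1+\Lambda u),\qquad\dot w=x_k\dot u,\qquad f(w)\le2Lx_k^2.$$
Hence, for small $h_0$,
$$\frac{|\langle\nabla f(w),\dot w\rangle|}{f(w)}\ge\frac{|m|}{2L}\big(\eta\mu\lambda_+-Ch_0-o(1)\big)=\Omega(q^{dn}).$$

**Choosing $n$.** Stages 1–3 and the first step of Stage 4 take $(d+1)n+N_0$ steps, for a constant $N_0$. Given a large $t$, set
$$n=\Big\lfloor\frac{t-2K-N_0}{d+1}\Big\rfloor.$$
The capture time lies in $[0,2K]$, so time $t$ falls between $0$ and $2K+d$ steps after the first step of Stage 4. For every $\eta\in W$, with probability at least $1-\delta$,
$$|\hat F_t'(\eta)|=\Omega\big(t^{-1}(\theta Q)^{dt/(d+1)}\big).$$
By (5), this is at least $e^{(E_d(\eta)-\gamma)t}$ for large $t$. ∎

### A.4 Proofs of Technical Lemmas

**Proof of Lemma 2.** After translating and rescaling, assume $\bar w=0$ and $r=1$. For $0<\xi\le1$, take $\chi(w)=\beta(\xi\log(1/\|w\|))$, with $\chi(0)=1$ and $\beta$ as in Section A.3. Then
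$$\|\nabla\chi\|=O(\xi/\|w\|),\qquad\|\nabla^2\chi\|=O(\xi/\|w\|^2).$$
The difference $\Delta=g-f$ satisfies $\|\nabla\Delta\|\le L\|w\|$ and $|\Delta|\le L\|w\|^2/2$. Thus, almost everywhere,
$$\nabla^2(f+\chi\Delta)=(1-\chi)\nabla^2f+\chi\nabla^2g+O(\xi L).$$
Choose $\xi$ so that the last term has norm at most $\mu$, and put $\vartheta=e^{-2/\xi}$. ∎

**Proof of Lemma 3.** Inequality (1) applies to $\bar f$. Hence every trajectory enters $B(0,r')$ and stays there, and every iterate has a density.

In this ball, $w^\perp$ is multiplied by $1-\eta\Lambda<\rho_-$ at each step. The first coordinate keeps its sign and decreases in magnitude. The quantity $z_s=\log|w_s^{(1)}|+sP$ evolves under
$$\Phi(z)=z+P+\log(1-\eta\bar\ell(z)).$$
This map is increasing and commutes with translation by $P$. The sign of $\Phi(z)-z$ is the sign of $-h\lambda_--\eta\nu\sin(2\pi z/P)$.

For small $h_0$, there are therefore exactly two fixed points per period: an attracting point $z(h)=O(h)$ and a repelling point $P/2+O(h)$. Every orbit other than a repelling fixed point converges monotonically to a point of $z(h)+P\mathbb Z$. Our choice of $r_*$ gives $|\log(1\pm r_*)|<P/2$. So for small $h_0$, the interval $\{z:|e^z-1|<r_0/2\}$ contains $z(h)$ and no other fixed point. These conditions on $h_0$ do not involve $f_{\rm old}$, $r$ or $\delta$.

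If $2\rho_-^K<r'$, one step consequently maps $\rho_-^K(e_1+U)$ into $\rho_-^{K+1}(e_1+U)$. Since $1-r_*>(1+r_*)\rho_-$, this gives $\mathcal E_K\subset\mathcal E_{K+1}$.

Almost surely, no iterate has first coordinate zero and no $z_s$ is a repelling fixed point. In that case, for some integer $j$ and some sign,
$$\pm w_{K+j}/\rho_-^K\to e^{z(h)}e_1\qquad(K\to\infty).$$
For large $K$, the event $\mathcal E_K$ then holds with $s=K+j$. Indeed, the finitely many iterates outside $B(0,r')$ have nonzero first coordinate. The other iterates before time $s$ satisfy
$$|w^{(1)}_{s'}|\ge|w^{(1)}_{s-1}|>(1-r_*)\rho_-^{K-1}>(1+r_*)\rho_-^K.$$

Thus $\Pr[\mathcal E_K]\uparrow1$ for each $\eta\in W$. The event $\mathcal E_K$ is open in $(\eta,w_0)$, so its probability is lower semicontinuous in $\eta$ by Fatou's lemma. The increasing open sets $\{\eta:\Pr[\mathcal E_K]>1-\delta/2\}$ cover the compact set $W$, so one of them contains $W$. ∎

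**Proof of Lemma 4.** We first steer the tangent vector at $h=0$. Put $\omega=\lambda_+/\rho_+$ and $\mu_1=\eta_0\mu/\rho_+$. For a symmetric matrix $S$ with $\|S\|\le\mu_1$, the quadratic form with Hessian $\lambda_+I-(\rho_+/\eta_0)S$ has margin $2\mu$. Its step (6) sends a curve through the origin with tangent $z$ to a curve through the origin with tangent
$$z+Sz-\omega e_1.$$

Taking $S$ to be a multiple of a reflection, we can make $Sz$ any vector of norm at most $\mu_1\|z\|$. So from any point of
$$Z=\{z:\|z\|\ge(\omega+1)/\mu_1\},$$
one step reaches any point within distance $1$. Since $d\ge2$, the set $Z$ is path connected, and any of its points can be steered to any other.

Steps with $S=0$ translate by $-\omega e_1$, so they carry $\Gamma'(0)$ into $Z$. They also carry $(c'(0)+j\omega)e_1$, which lies in $Z$ for a large integer $j$, to $(c'(0)+\omega)e_1$. After finitely many steps we therefore have a curve $\Gamma_1$ with
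$$\Gamma_1(0)=0,\qquad\Gamma_1'(0)=(c'(0)+\omega)e_1.$$

One more step makes the match exact. The function $g=\frac{\lambda_+}2\|u\|^2+Y(u)$ sends $\Gamma_1(h)$ to $c(h)e_1$ provided that
$$\nabla Y(\Gamma_1(h))=p(h):=\frac{(1-\eta\lambda_+)\Gamma_1(h)-h\lambda_+e_1-\rho_+c(h)e_1}{\eta}.$$
By construction, $p(0)=p'(0)=0$. The first coordinate of $\Gamma_1$ has positive derivative at $0$, so it has a smooth local inverse $\zeta=\zeta(u^{(1)})$. Near the origin, define
$$Y(u)=\int_0^\zeta\langle p(s),\Gamma_1'(s)\rangle\,ds+\langle p(\zeta),u-\Gamma_1(\zeta)\rangle.$$
Then
$$\nabla Y(u)=p(\zeta)+\zeta'\,\langle p'(\zeta),u-\Gamma_1(\zeta)\rangle\,e_1.$$
This equals $p(h)$ at $u=\Gamma_1(h)$ and is $O(\|u\|^2)$ near the origin. So $Y$ and its first two derivatives vanish at $0$.

Multiply $Y$ by a rescaled bump function of radius $r''$ that equals $1$ near the origin. The product has Hessian $O(r'')$ everywhere. For small $r''$, the function $g$ has margin $2\mu$, and the required identity still holds for small $|h|$. ∎

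## B Proofs for Section 4: losses with bounded higher derivatives

### B.1 A meta-gradient with the wrong sign

**Proof of Theorem 5.** Constants may depend on $k$ and $I$, and asymptotic notation refers to $\kappa\to\infty$. Put $n=\kappa/2$, so that $t=(4/\eta_-+o(1))\,n\log n$. Set $\epsilon=e^{-c_0t}$ and $A=\epsilon^{2k+1}$, with $c_0>0$ so small that for large $t$,
$$t^3(1-\eta_-/2)^{\eta_-t/5}\le A^2.\tag{11}$$

**The loss.** We use three smooth functions.

- The function $\psi:\mathbb R\to[0,1]$ is even, equals $1$ on $[-\frac12,\frac12]$, is supported in $[-2,2]$, and has $\int_0^\infty\psi=1$.
- The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $[4,7]$ and is supported in $[3,8]$.
- The function $S$ is the sawtooth $2-(z-\lfloor z\rfloor)$, mollified with a nonnegative kernel rescaled to $[-\epsilon,\epsilon]$. Thus $1\le S\le2$, its $j$-th derivative is $O(\epsilon^{-j})$, and $S'=-1$ at distance more than $\epsilon$ from $\mathbb Z$.

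Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=\frac1n+(1-\frac1n)\psi$. Then $\phi(x)=x^2/2$ for $|x|\le\frac12$, and $\phi'(x)=(x+n-1)/n$ for $x\ge2$.

Let $w^*=(-n^2,0)$ and use coordinates $(x,y)=w-w^*$. Set
$$f=\phi(x)+\frac{y^2}4-A\,K(x)\,y\,\psi(y),\qquad K(x)=\chi(x)S(x/\epsilon).$$
All derivatives of the last term up to order $k$ are $O(A\epsilon^{-2k})=O(\epsilon)$. On its support, the other two terms have Hessian $\mathrm{diag}(2/\kappa,1/2)$. Hence $f\in\mathcal F_2(1/\kappa,1)$, and its derivatives of orders $2,\dots,k$ are bounded by a constant.

Assume from now on that $\|w_0\|\le n$. This fails with probability $e^{-n^2/2}\le e^{-t}$. By (2), we then have $\|\dot w_s\|\le t^3$ for $s\le t$. Write $\rho=1-\eta/2$.

**Before the perturbation.** Let $\bar x_s$ be gradient descent on $\phi$ from $x_0$. It is positive, decreasing in $s$, and nonincreasing in $\eta$. While $\bar x_s\ge2$, it equals
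$$\xi_s=(1-\eta/n)^s(x_0+n-1)-(n-1).$$
Let $N=N(\eta)$ be the first time that $\bar x_s\le8$. Then $N$ is nonincreasing in $\eta$, and $N=(1+o(1))\,n\log n/\eta$. In particular,
$$\eta_-t/5\le N\le t/3.$$
The perturbation is inactive before time $N$. Thus $x_N=\bar x_N$ and $y_N=\rho^Ny_0$, and (11) gives $|y_N|,|\dot y_N|\le A^2$.

**Crossing the perturbation.** Let $N'=N+\lceil32/\eta_-\rceil$. Since $\phi'\ge\frac14$ on $[\frac14,\infty)$, we have $\bar x_{N'}\le\frac14$. As long as $|y_s|<\frac12$,
$$x_{s+1}=x_s-\eta\phi'(x_s)+\eta Ay_sK'(x_s),\qquad y_{s+1}=\rho y_s+\eta AK(x_s).\tag{12}$$
Induction over the constant number of times $N\le s\le N'$ gives $y_s=O(A)$ and $x_s=\bar x_s+o(\epsilon^2)$.

We have $\bar x_N>6$, and subsequent unperturbed steps have length at most $2$. So some $\bar x_s$ with $N\le s<N'$ lies in $[4.5,6.5]$, and at that time $\chi(x_s)=1$. Since $K\ge\chi\ge0$, equation (12) shows that $y_{N'}$ is positive and $y_{N'}=\Theta(A)$.

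**After the perturbation.** From time $N'$ on, the iterates stay in the strip $|x|<\frac12$, where $f=x^2/2+y^2/4$. Put $j=t-N'\ge t/2$. Then
$$x_t=(1-\eta)^jx_{N'},\qquad y_t=\rho^jy_{N'}.$$
Since $1-\eta\le\rho^2$, inequality (11) gives $(1-\eta)^j\le\rho^jA^2/t^3$. Therefore
$$f(w_t)=\Theta(A^2\rho^{2j}),\tag{13}$$
uniformly over $\eta\in I$. Because $j(\eta)\ge t/2$ is nondecreasing, for $\eta\le\eta'$ we obtain
$$\hat F_t(\eta')-\hat F_t(\eta)\le\frac{2j(\eta)}t\log\frac{1-\eta'/2}{1-\eta/2}+O(1/t)\le-\frac{\eta'-\eta}2+O(1/t).$$
This proves (a).

**The meta-gradient.** Fix $\eta\in I$. Before any conditioning, each $\xi_s$ with $s\le t$ is Gaussian with standard deviation at least $n^{-O(1)}\ge\epsilon$. It therefore lies within $2\epsilon^2$ of $\epsilon\mathbb Z$ with probability $O(\epsilon)$. Exclude these events, at a total cost of $O(t\epsilon)$. Since $x_s=\bar x_s+o(\epsilon^2)$, we now have
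$$K'(x_s)=-\chi(x_s)/\epsilon+O(1)\qquad(N\le s<N').$$

Differentiating the update for $x$ gives
$$\dot x_{s+1}=(1-\eta\phi''(x_s))\,\dot x_s-\phi'(x_s)+O(\epsilon t^3).$$
We have $\dot x_0=0$ and $\phi'\ge1$ on $[2,\infty)$. By induction, $\dot x_s\le-\frac12$ whenever $1\le s<N'$ and $x_s\ge3$. Differentiating the update for $y$ in (12) therefore gives
$$\dot y_{s+1}\ge\rho\,\dot y_s+\frac{\eta A}{2\epsilon}\chi(x_s)-O(At^3)\qquad(N\le s<N').$$
Since $\chi(x_s)=1$ at least once, $\dot y_{N'}$ is positive and $\dot y_{N'}=\Omega(A/\epsilon)$.

Holding the integer $N'$ fixed and differentiating the last $j$ steps, we get
$$\dot y_t=\rho^j\Big(\dot y_{N'}-\frac j{2\rho}\,y_{N'}\Big)=\Omega(\rho^jA/\epsilon),\qquad|x_t\dot x_t|=O(\rho^{2j}A^4).$$
Together with (13), this gives
$$\hat F_t'(\eta)=\frac{x_t\dot x_t+y_t\dot y_t/2}{t\,f(w_t)}\ge\frac{c_1}{t\epsilon}$$
for a constant $c_1>0$. Taking $c=\min(c_0,1)/2$ proves (b). ∎

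### B.2 The matching upper bound

**Proof of Theorem 6.** Translate the minimizer to the origin. Let $A=I-\eta\nabla^2f(0)$. Let $\rho\in[b,a]$ be its largest eigenvalue, with unit eigenvector $e$. Put
$$\epsilon_j=\eta Mra^j/b,\qquad\text{so that}\qquad\sum_{j\ge0}\epsilon_j=\frac{Mr}{\alpha b}\le\frac14.$$
For $\|w\|\le r$, the Lipschitz bound on the Hessian gives $\|DT(T^jw)-A\|\le\rho\epsilon_j$. Hence $\|DT^j(w)\|\le2\rho^j$.

**A linearizing coordinate.** On the ball $\|w\|\le r$, define $z_j(w)=\rho^{-j}\langle e,T^jw\rangle$. We have $z_j(0)=0$ and
$$\|\nabla z_{j+1}-\nabla z_j\|=\rho^{-j-1}\big\|e^\top(DT(T^jw)-A)\,DT^j(w)\big\|\le2\epsilon_j.$$
So $z_j$ converges in $C^1$ to a function $z$ with $\|\nabla z-e\|\le\frac12$. It satisfies
$$z(Tw)=\rho z(w),\qquad|z(w)|\le2\|w\|,\qquad\langle\nabla z,e\rangle\ge\tfrac12.$$
Each line parallel to $e$ meets $\{|z|\le\xi\}$ in a set of length at most $4\xi$. Since $r\le\frac12$, the set $\{|z|\le\xi\}$ has volume at most $4\xi$.

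**Lower bounding $\|w_t\|$.** By Markov's inequality, $\|w_0\|\le D$ with probability at least $1-\delta/2$. In that case $\|w_N\|\le a^ND\le r$.

Take $\xi=\delta b^{dN}/8$. The density of $w_N$ is at most $b^{-dN}$. So with probability at least $1-\delta$, both $\|w_0\|\le D$ and $|z(w_N)|>\xi$. On this event, $\|w_t\|\ge\rho^{t-N}\xi/2$ for $t\ge N$, and $\|w_t\|\ge\|w_N\|\ge\xi/2$ for $t<N$. Thus $\|w_t\|\ge\rho^t\xi/2$ for all $t$.

**Upper bounding $\|\dot w_t\|$.** Both $\|DT(w_i)\|$ and $\|w_{i+1}\|/\|w_i\|$ are at most $\rho/b$ for $i<N$, and at most $\rho(1+\epsilon_{i-N})$ for $i\ge N$. Each of the $t$ terms in (2) therefore has norm at most $2LD\rho^{t-1}b^{-N}$. By (3),
$$|\hat F_t'(\eta)|\le\frac{8\kappa LD\,b^{-N}}{\rho\,\xi}\le\frac{64\kappa LD}\delta\,b^{-(d+1)N-1}$$
for all $t\ge1$. ∎
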